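# A Short Proof of the k-Step Solution Property of Homotopy for Incoherent Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ have unit-length columns and mutual coherence at most $\mu$, and let $y=A\alpha_0$, where $\alpha_0$ has $k$ nonzeros. Donoho and Tsaig showed that if $k<(\mu^{-1}+1)/2$, the Homotopy method for $\ell_1$ minimization reaches $\alpha_0$ in $k$ steps. Their proof combines three lemmas, on term selection, sign agreement and termination. We derive the theorem from a single one-line inequality, applied first to the error vector and then to the update direction.

The theorem was originally stated with equality allowed. We prove that case too, under the original standing assumption that no two indices tie for entry. With ties, the statement at equality is false in general. If tied indices enter together, it holds exactly when $\alpha_0$ is the unique $\ell_1$ minimizer.

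The argument also shows that, for any matrix with unit-length columns, Homotopy and Orthogonal Matching Pursuit (OMP) have the same worst-case sparsity threshold for recovery in one step per nonzero.

**Key Words and Phrases:** Homotopy. LASSO. LARS. Mutual coherence. Orthogonal Matching Pursuit.

## 1 Introduction

Given a real $d\times n$ matrix $A$ and data $y=A\alpha_0$, one can often recover a sparse vector $\alpha_0$ by solving

$$(P_1)\qquad \min_x\|x\|_1\quad\text{subject to}\quad y=Ax .$$

The Homotopy method [9, 7] approaches this problem along a polygonal path. At each vertex, an index enters or leaves an *active set*. The method is fastest when only indices in the support of $\alpha_0$ enter and none leaves. The main theorem of Donoho and Tsaig [5, Theorem 1] guarantees this behavior for incoherent matrices and sufficiently sparse vectors.

### 1.1 Main Results

Throughout, the columns $a_j$ of $A$ have unit length, $G=A^TA$, and $M(A)=\max_{i\ne j}|G_{ij}|$. A *tie* occurs when two or more indices qualify to enter the active set at the same moment.

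**Theorem 1** *Let $M(A)\le\mu$ with $\mu>0$, and let $y=A\alpha_0$, where $\alpha_0$ has $k\ge1$ nonzeros and*

$$k\le(\mu^{-1}+1)/2. \tag{1.1}$$

*If equality holds in (1.1), assume that no tie occurs. Then Homotopy, inserting one index per step, removes no index and stops at $\alpha_0$ after exactly $k$ steps.*

Condition (1.1) persists when $k$ decreases, so the formulation with "at most $k$" nonzeros and steps follows.

The absence of ties is a standing assumption in the description of the algorithm in [5, Section 2, Remark 1]. We need it only at equality, and there it cannot simply be dropped. Let $a_1,\dots,a_{2k}\in\mathbf R^{2k-1}$ be the unit vertices of a regular simplex centered at the origin. Then $M(A)=1/(2k-1)$ and

$$a_1+\dots+a_k=-a_{k+1}-\dots-a_{2k}.$$

Two $k$-sparse vectors give the same data, so no algorithm recovers both. This example is known [3, 11]. The original proof also needs strict inequality, at [5, (4.7)].

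The next result describes what happens at equality when tied indices are admitted together.

**Theorem 2** *Let $A,\alpha_0,y$ be as in Theorem 1, with equality in (1.1). Allow ties, and let tied indices enter together. If $\alpha_0$ is the unique solution of $(P_1)$, then Homotopy stops at $\alpha_0$ within $k$ steps. Otherwise, within $k$ steps it meets a singular system for its update direction.*

Our last result assumes no coherence bound.

**Theorem 3** *For a matrix $A$ with unit-length columns and an integer $k\ge1$, the following statement holds for Homotopy, inserting one index per step, if and only if it holds for OMP: whenever $1\le\|\alpha_0\|_0\le k$, and however ties are broken, the algorithm applied to $y=A\alpha_0$ stops at $\alpha_0$ after $\|\alpha_0\|_0$ steps.*

### 1.2 Relation to Earlier Work

- *The original proof.* Donoho and Tsaig [5, Section 4] use a coherence estimate for term selection, a perturbation bound on a linear system for sign agreement, and a calculation of the last step length for termination. An induction then carries supports and signs along the path. In the range covered by that proof, ours needs neither the perturbation bound nor the calculation of the last step.

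- *Term selection.* The comparison of $k\mu$ with $1-(k-1)\mu$ is classical [10, 4] and is the content of [5, Lemma 3]. Treating each residual as a fresh sparse signal is also standard for OMP; see Tropp [10] and Wang and Shim [11]. We borrow both ideas. Our contribution is to read the comparison as a statement about signs, and to treat the *update direction* as another sparse signal.

- *Sign agreement.* Efron et al. [7] exclude removals by a positive cone condition. For matrices of full column rank, Duan et al. [6] use diagonal dominance of the inverse Gram matrix, which they deduce from coherence by estimating the entries of that inverse. Asif and Romberg [1] obtain a $k$-step bound from a set of shrinkage conditions. Our proof has no such intermediate condition and estimates no inverse.

- *Ties.* For general matrices, ties can make the standard algorithm leave the solution path [2]. Under strict inequality in (1.1), our proof covers every order of insertion without extra work.

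All proofs below are self-contained.

### 1.3 Contents

Section 2 describes the algorithm. Sections 3.1 and 3.2 contain the whole proof of Theorem 1 under strict inequality, and Section 3.3 adds the case of equality. Sections 4 and 5 prove Theorems 2 and 3 and are not needed for Theorem 1.

## 2 The Homotopy Algorithm

Call $j$ a *peak* of a nonzero vector $w$ if $|w_j|=\|w\|_\infty$. For a current estimate $x$, the residual correlations and their largest magnitude are

$$c=A^T(y-Ax)=G(\alpha_0-x),\qquad \lambda=\|c\|_\infty .$$

The active set $I$ consists of peaks of $c$ and contains the support of $x$, and $x_ic_i\ge0$ for all $i$. Initially $x=0$ and $I$ holds a peak of $A^Ty$.

A step first finds the direction $u$, supported in $I$, with

$$(Gu)_i=\operatorname{sgn}(c_i),\qquad i\in I. \tag{2.1}$$

This system has a unique solution when the columns of $A_I$ are independent. Along $x+\gamma u$, for $0\le\gamma<\lambda$, the active correlations keep their signs and have magnitude $\lambda-\gamma$. The algorithm increases $\gamma$ from zero until the first of three events, and then replaces $x$ by $x+\gamma u$.

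- *Entry.* For some $\gamma<\lambda$, an inactive correlation reaches magnitude $\lambda-\gamma$. Its index joins $I$.
- *Exit.* For some $\gamma<\lambda$, an active coefficient with $u_ic_i<0$ reaches zero. Its index leaves $I$.
- *Stop.* The value $\gamma=\lambda$ is reached, so that $c=0$.

**Remark.** Tied indices can be inserted one per step, using steps of length zero, as in [5, Section 4]. They can also be inserted together, as in [5, (2.6)]. The same choice applies to the initial active set. Without ties, the two conventions agree.

## 3 Fast Solution with Incoherent Matrices

Let $S$ be the support of $\alpha_0$, so $|S|=k$. Condition (1.1) reads $(2k-1)\mu\le1$.

### 3.1 Signs at the Peaks

**Lemma 1** *Suppose $M(A)\le\mu$ and $(2k-1)\mu<1$. If $v\ne0$ has at most $k$ nonzeros, then $Gv\ne0$, and $v_j(Gv)_j>0$ at every peak $j$ of $Gv$.*

**Proof.** Scale $v$ so that $\|v\|_\infty=|v_p|=1$. Each entry $(Gv-v)_j=\sum_{i\ne j}G_{ji}v_i$ has at most $k$ nonzero terms, each of magnitude at most $\mu$. For $j=p$ there are at most $k-1$. Hence

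$$\|Gv-v\|_\infty\;\le\;k\mu\;<\;1-(k-1)\mu\;\le\;\|Gv\|_\infty .$$

At a peak $j$ this gives $|(Gv)_j-v_j|<|(Gv)_j|$, so $v_j$ is nonzero and has the sign of $(Gv)_j$. □

In particular, any $k$ columns of $A$ are independent.

### 3.2 Proof of Theorem 1 under Strict Inequality

Suppose a step begins with $x$ supported in $S$, as the first step does.

*Apply Lemma 1 to $\alpha_0-x$.* Every active index is a peak of $c=G(\alpha_0-x)$, so $I\subseteq S$. Thus (2.1) determines $u$, and $u$ has at most $k$ nonzeros.

*Apply Lemma 1 to $u$.* The peaks of $Gu$ lie in the support of $u$, hence in $I$. By (2.1), $Gu$ has constant magnitude on $I$, so *every* $i\in I$ is a peak. Therefore $u_i\operatorname{sgn}(c_i)=u_i(Gu)_i>0$ on $I$, and no exit occurs.

So each step keeps $x$ supported in $S$, and either stops or enlarges $I$ within $S$. The algorithm therefore stops within $k$ steps. At that point $G(\alpha_0-x)=0$, so $x=\alpha_0$ by Lemma 1. All $k$ indices of $S$ have then entered, so there were exactly $k$ steps. □

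### 3.3 The Case of Equality

Let $(2k-1)\mu=1$. We let all new peaks enter together, which is no restriction when there are no ties. Until an exit occurs, $I$ is then the set of all peaks of $c$.

For $v$ supported in $S$ with $\|v\|_\infty=1$, the count in Lemma 1 gives

$$\begin{aligned}
|(Gv)_p|&\ge 1-(k-1)\mu=k\mu &&\text{whenever } |v_p|=1,\\
|(Gv-v)_i|&\le(k-1)\mu<k\mu &&\text{for } i\in S,\\
|(Gv)_j|&\le\mu\|v\|_1\le k\mu &&\text{for } j\notin S.
\end{aligned}$$

Thus $Gv\neq0$, so the columns of $A_S$ are independent, and $v_i(Gv)_i>0$ still holds at every peak in $S$. A peak outside $S$ forces

$$|v_i|=1\quad\text{and}\quad |(Gv)_i|=\|Gv\|_\infty=k\mu\qquad\text{for all } i\in S. \tag{3.1}$$

Take $v$ to be a positive multiple of $\alpha_0-x$. It follows that, while $x$ is supported in $S$, either $I\subsetneq S$ or $I\supseteq S$.

While $I\subsetneq S$, Lemma 1 applies to $u$ with $k-1$ in place of $k$, and excludes exits as in Section 3.2. The algorithm cannot stop either, because $\alpha_0-x$ remains nonzero and supported in $S$. So by step $k$ at the latest we have $I\supseteq S$, with $x$ still supported in $S$.

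At that step, $u=(\alpha_0-x)/\lambda$ solves (2.1), since $Gu=c/\lambda$. Along this direction the correlations are $(1-\gamma/\lambda)c$, so no index enters. Also $u_ic_i>0$ on $S$ and $u=0$ elsewhere, so no index exits. Hence the step stops at $x+\lambda u=\alpha_0$, provided (2.1) is nonsingular.

Without ties, $|I|$ equals the step number. Then this is step $k$, we have $I=S$, and (2.1) is nonsingular. This completes the proof of Theorem 1. □

## 4 Ties at Equality

**Proof of Theorem 2.** Consider the step of Section 3.3 at which $I\supseteq S$. It suffices to show that the columns of $A_I$ are independent exactly when $\alpha_0$ is the unique solution of $(P_1)$. Put $u=(\alpha_0-x)/\lambda$. Change the signs of columns and of the corresponding coefficients so that $c>0$ on $I$. Then $u$ and $\alpha_0=x+\lambda u$ are positive on $S$.

Suppose the columns are independent. We use the standard dual certificate argument (cf. [8]). For $w=Au$, the vector $A^Tw=c/\lambda$ equals $1$ on $I$ and has magnitude less than $1$ elsewhere. If $Az=y$, then

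$$\|z\|_1\ge w^TAz=w^TA\alpha_0=\|\alpha_0\|_1 .$$

Equality requires $z$ to be supported in $I$, and then $z=\alpha_0$.

Now suppose the columns are dependent, so that $J=I\setminus S$ is nonempty. Let $m=\frac1k\sum_{i\in S}a_i$. By (3.1), $u$ is constant on $S$ and $\langle a_i,m\rangle=\mu$ for all $i\in I$. Since $M(A)\le\mu$, this forces $G_{ij}=\mu$ for $i\in S$ and $j\in J$. Hence the vectors $b_j=a_j-m$, $j\in J$, are orthogonal to the columns of $A_S$, and

$$\langle b_j,b_l\rangle=G_{jl}-\mu\le0\qquad(j\ne l).$$

Project a dependence among the columns of $A_I$ onto the orthogonal complement of the range of $A_S$. This gives $\sum_{j\in J}h_jb_j=0$, where $h\ne0$ because the columns of $A_S$ are independent. Scale so that $\sum_j|h_j|=1$. By the familiar inequality for vectors with pairwise nonpositive inner products, obtained by expanding both sides,

$$\Big\|\sum_j|h_j|\,b_j\Big\|_2^2\le\Big\|\sum_j h_jb_j\Big\|_2^2=0 .$$

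Thus $m=\sum_{j\in J}|h_j|a_j$. For small $\epsilon>0$, subtract $\epsilon/k$ from each coordinate of $\alpha_0$ in $S$, and add $\epsilon|h_j|$ to each coordinate $j\in J$. This changes neither $A\alpha_0$ nor the $\ell_1$ norm, so $\alpha_0$ is not the unique solution of $(P_1)$. □

## 5 Homotopy and OMP

OMP starts from $x=0$. At each step it adds a peak of $c$ to its active set and refits $x$ by least squares on that set. It stops when $c=0$.

**Proof of Theorem 3.** We show that, for either algorithm, the statement in the theorem is equivalent to the following property.

> $(\ast)$ If $1\le\|v\|_0\le k$, then $Gv\ne0$ and every peak of $Gv$ lies in the support of $v$.

*Necessity.* If $Gv=0$, both algorithms return $0$ on the data $Av$. Otherwise, any peak of $Gv$ may be chosen first. If that peak lies outside the support of $v$, too few steps remain to insert the whole support.

*Sufficiency for OMP.* This is the usual argument [10]. While $x\ne\alpha_0$ is supported in $S$, property $(\ast)$ puts the next index in $S$. That index is new, because least squares makes the active correlations vanish. After $|S|$ steps we have $Ax=y$, and $(\ast)$ gives $x=\alpha_0$.

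*Sufficiency for Homotopy.* Section 3.2 uses only the conclusion of Lemma 1, so we derive that conclusion from $(\ast)$. Let $j$ be a peak of $Gv$, so that $v_j\ne0$, and suppose $v_j(Gv)_j<0$. Form $v'$ from $v$ by setting coordinate $j$ to zero. This raises $|(Gv)_j|$ by exactly $|v_j|$. It raises every other magnitude by at most $|v_j|$, since $|G_{ij}|\le1$. So $v'\ne0$, and $j$ is a peak of $Gv'$ outside the support of $v'$, contradicting $(\ast)$. □

## 6 Conclusions

When $(2k-1)\mu<1$, a nonzero $k$-sparse vector $v$ has the sign of $Gv$ wherever $Gv$ peaks. Applied to the error, this fact keeps wrong indices out of the active set. Applied to the update direction, it keeps the right ones in. The $k$-step solution property then follows by counting.
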